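\documentclass{elsarticle}
\biboptions{sort}
\usepackage{geometry}
\usepackage{array}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{corollary*}{Corollary}
\newtheorem*{question*}{Question}

\begin{document}

\begin{frontmatter}
\title{Cake-Cutting in a Binary Hierarchy with Different Entitlements:\\ The Exact Number of Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The $n$ owners of a cake are organized in a given binary hierarchy of groups. Every agent insists that every group she belongs to, including the group consisting of her alone, receive at least its entitlement by her own valuation. Segal-Halevi's recursive procedure for different entitlements meets this requirement in the balanced hierarchy, using at most $2n\lceil\log_2 n\rceil-2^{\lceil\log_2 n\rceil+1}+2$ cuts. This paper shows that, in the worst case over valuations and entitlements, the requirement cannot be met with even one cut fewer. More generally, for every binary hierarchy the worst-case number of cuts is exactly $2\sum_G(|G|-1)$, where the sum is over all groups. When sibling groups always have equal entitlements, the worst-case number is exactly half of that.
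\end{abstract}
\end{frontmatter}

\section{Introduction}
In \emph{cake-cutting with entitlements}, an interval is shared among $n$ agents, each of whom has her own value measure and a claim to a fraction $t_i$ of the total value. The number of cuts measures how fragmented the outcome is. With equal claims, $n-1$ cuts suffice \citep{Steinhaus}. With arbitrary claims, \citet{SegalHalevi} proved a lower bound of $2n-2$ cuts and an upper bound of
\begin{align}
\label{eq:sh}
2n\log_2\widehat n-2\widehat n+2, \qquad\text{where } \widehat n:=2^{\lceil\log_2 n\rceil}.
\end{align}
His procedure splits the agents arbitrarily into two halves, splits the cake between the halves by a theorem of \citet{SW}, and continues inside each half. Later, \citet{CNS} lowered the upper bound to $3n-4$.

The older procedure, however, guarantees more than was asked of it. Each agent agrees not only that she got her due, but also that her half got its due, that her quarter did, and so on. This matters when the groups have a meaning of their own. Suppose that Alice, her husband Bob and her cousin George each inherit a third of an estate. Alice may be satisfied with her own plot, and still object that the couple's land is worth much less than two thirds. The same objection can be raised at every level of a family tree, or of an organization that shares the time on a telescope among its departments and their teams.

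Let $\HH$ be a \emph{binary hierarchy}: the agents are split into two groups, each of these is split into two, and so on down to individuals. The hierarchy is part of the input. Call a division \emph{$(\HH,t)$-proportional} if every member of every group values the group's share at no less than the group's total entitlement. The question addressed here is:
\begin{quote}
\emph{Can the bound \eqref{eq:sh} be improved while keeping the guarantee that the procedure gives to the groups?}
\end{quote}

There are two reasons to expect that it can. First, the procedure pays for every split separately, although one cut may serve many levels at once. Second, it gives every group exactly its entitlement, although a surplus at one level may make all lower levels easy. For example, if the agents want pairwise-disjoint intervals, then $n-1$ cuts satisfy every hierarchy.

The closest earlier work on fairness to groups is by \citet{families}. They introduced \emph{unanimous proportionality}, which is the above requirement for a single level of disjoint families. Among other results, they showed that two equally entitled families with $n$ members in total need $n-1$ cuts in the worst case. Lower bounds for a single unequal split, on which all agents must agree exactly, were given by \citet{SW} and by \citet{GL}. All these lower bounds are linear in $n$. Fairness along a hierarchy has been studied for indivisible goods \citep{Lucet}, but I know of no lower bound on the number of cuts in a hierarchy beyond the $2n-2$ inherited from \citep{SegalHalevi}.

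This paper determines the number exactly, in terms of the quantity $\kappa(\HH):=\sum_{G\in\HH}(|G|-1)$. For every binary hierarchy $\HH$:
\begin{itemize}
\item Lower bound: for suitable entitlements, $2\kappa(\HH)$ cuts may be necessary. For every vector of positive entitlements, $\kappa(\HH)$ cuts may be necessary (Section \ref{sec:lower}).
\item Upper bound: $2\kappa(\HH)$ cuts always suffice, and $\kappa(\HH)$ cuts suffice when sibling groups always have equal entitlements (Section \ref{sec:upper}).
\end{itemize}
The lower bounds are the new contribution. The upper bounds come from running the arguments of \citep{SegalHalevi,families} on an arbitrary tree.

For the balanced hierarchy, $2\kappa(\HH)$ equals \eqref{eq:sh}. So the answer to the question is negative for every $n$: the numbers $2,6,10,16,\ldots$ for $n=2,3,4,5,\ldots$ are all optimal. No other binary hierarchy has a smaller worst case.

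These lower bounds do not apply to proportionality for individuals alone, but they limit the ways of attaining it. Consider any procedure that splits the agents into two groups, gives each group a piece that all its members value at no less than its entitlement, and recurses. If the splits of the agents are fixed in advance, the procedure cannot beat \eqref{eq:sh}, however it coordinates the cuts of different levels. If they depend on the entitlements but not on the valuations, it still needs at least half of \eqref{eq:sh}. The procedure of \citep{CNS} avoids this barrier: it splits the agents according to their valuations, and lets one agent take part on both sides.

\section{Definitions}
The cake is $C=[0,1]$, and $\lambda$ denotes length. The set of agents is $N$, with $|N|=n\geq2$. Agent $i$ has a nonatomic probability measure $V_i$ on $C$ and an entitlement $t_i>0$, where $\sum_i t_i=1$.

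A \emph{piece} is a finite union of intervals. Pieces that differ in finitely many points are identified, and two pieces \emph{meet} if their intersection has positive length. A \emph{boundary point} of a piece $Y$ is a point of $(0,1)$ that has $Y$ immediately on one side and $C\setminus Y$ on the other. An open interval that meets both $Y$ and $C\setminus Y$ contains a boundary point of $Y$. For a step function $f$, write $f[Y]:=\int_Y f\,d\lambda$.

An \emph{allocation} is a partition $(X_i)_{i\in N}$ of $C$ into pieces. Its \emph{cuts} are the boundary points of these pieces. For $G\subseteq N$, let $X_G:=\bigcup_{i\in G}X_i$ and $t_G:=\sum_{i\in G}t_i$. Every boundary point of $X_G$ is a cut.

A \emph{binary hierarchy} $\HH$ is given by a rooted tree whose leaves are the agents and whose other nodes have two children each. Each node is identified with the set of agents below it and is called a \emph{group}. In particular, $N$ and the singletons are groups. The hierarchy is \emph{balanced} if the sizes of every two siblings differ by at most one. An allocation is \emph{$(\HH,t)$-proportional} if
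\begin{align*}
V_i(X_G)\geq t_G\qquad\text{for all }G\in\HH\text{ and all }i\in G.
\end{align*}

Call the two children of each non-singleton group \emph{left} and \emph{right}, where the left one is at least as large. Number the non-singleton groups $G_1,\dots,G_{n-1}$ so that each comes after all those contained in its left child and before all those contained in its right child. Let $L_k$ and $R_k$ be the left and right children of $G_k$, and let
\begin{align*}
D_k:=\{u: G_u\subsetneq G_k\},\qquad\text{so that } |D_k|=|G_k|-2.
\end{align*}
If $|G_k|\geq3$, then $L_k=G_h$ for some $h\in D_k$ with $h<k$.

\section{Lower Bound}
\label{sec:lower}
\begin{theorem}
\label{thm:lower}
For every binary hierarchy $\HH$ there are rational entitlements $t$ and value measures, with positive piecewise-constant densities, such that every $(\HH,t)$-proportional allocation has at least $2\kappa(\HH)$ cuts.
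\end{theorem}

The proof deals in turn with the two possible savings mentioned in the introduction. Lemma \ref{lem:reduction} rules out a surplus. Lemmas \ref{lem:stable} and \ref{lem:construction} rule out the reuse of cuts, by giving each split its own part of the cake in which it must pay in full.

\subsection{Ruling out a surplus}
A \emph{system} is a tuple $f=(f_1,\dots,f_{n-1})$ of step functions with $f_u[C]=0$ for all $u$. Given $t$, call an allocation \emph{$f$-tight} if:
\begin{itemize}
\item[(T1)] $\lambda(X_G)=t_G$ for every group $G$;
\item[(T2)] $f_u[X_G]=0$ for every $u$ and every group $G\supseteq G_u$;
\item[(T3)] $f_k[X_{R_k}]\geq0$ for every $k$.
\end{itemize}
In \citep[Lemma 1]{families}, inequalities are turned into equations by giving one agent the average of the others' valuations. The next lemma does this approximately, at all levels at once.

\begin{lemma}
\label{lem:reduction}
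Fix entitlements $t$, a system $f$ and an integer $c\geq 1$. Suppose that every $f$-tight allocation has at least $c$ cuts. Then there are value measures, with positive piecewise-constant densities, for which every $(\HH,t)$-proportional allocation has at least $c$ cuts.
\end{lemma}
\begin{proof}
Let $\chi_u\in\mathbb{R}^N$ equal $1/|R_u|$ on $R_u$, $-1/|L_u|$ on $L_u$, and $0$ elsewhere. These are the Haar vectors of the tree: each sums to zero, and they are pairwise orthogonal. Give agent $i$ the density
\begin{align*}
v_i:=1+\sum_{u=1}^{n-1}\eps^{|G_u|}\chi_u(i)f_u.
\end{align*}
For small $\eps>0$ this is a positive probability density. Let $X$ be an $(\HH,t)$-proportional allocation. We show that it satisfies (T1)--(T3) up to $O(\eps)$, where all implied constants depend only on $n$ and $f$.

Fix a group $G$, and let $m:=|G|$. Partition $N$ into $G$ and the siblings of the non-root groups that contain $G$. Let $F$ be a part of this partition. When $v_i$ is averaged over $i\in F$, the term of index $u$ vanishes unless $G_u\supsetneq F$, and in that case $|G_u|>m$. Hence
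\begin{align}
\label{eq:surplus}
\frac1{|F|}\sum_{i\in F}\big(V_i(X_F)-t_F\big)=\lambda(X_F)-t_F+O(\eps^{m+1}).
\end{align}
Summed over all parts $F$, the right-hand sides give $O(\eps^{m+1})$. Every term on the left is nonnegative, so
\begin{align}
\label{eq:nosurplus}
V_i(X_G)=t_G+O(\eps^{m+1})\quad\text{for all } i\in G,\qquad\text{and}\qquad \lambda(X_G)=t_G+O(\eps^{m+1}),
\end{align}
where the second estimate follows from the first and \eqref{eq:surplus}. This gives (T1) up to $O(\eps)$.

If $G_u\subseteq G$, then orthogonality and \eqref{eq:nosurplus} give
\begin{align*}
\eps^{|G_u|}\,\|\chi_u\|_2^2\,f_u[X_G]=\sum_{i\in G_u}\chi_u(i)V_i(X_G)=O(\eps^{m+1}).
\end{align*}
Since $|G_u|\leq m$, this gives (T2) up to $O(\eps)$.

Finally, let $G=G_k$. Average the inequalities $V_i(X_{R_k})\geq t_{R_k}$ over $i\in R_k$, do the same for $L_k$, and add:
\begin{align*}
\lambda(X_G)+\eps^m\left(\frac{f_k[X_{R_k}]}{|R_k|}-\frac{f_k[X_{L_k}]}{|L_k|}\right)+O(\eps^{m+1})\geq t_G.
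\end{align*}
By \eqref{eq:nosurplus}, the expression in parentheses is at least $-O(\eps)$. By the previous paragraph, $f_k[X_{L_k}]=-f_k[X_{R_k}]+O(\eps)$. This gives (T3) up to $O(\eps)$.

Suppose that, along a sequence $\eps\to0$, there are $(\HH,t)$-proportional allocations with fewer than $c$ cuts. Pass to a subsequence in which the left-to-right list of owners is constant and the cuts converge. The limit is an $f$-tight allocation with fewer than $c$ cuts, a contradiction. So every sufficiently small $\eps$ works.
\end{proof}

\subsection{Ruling out the reuse of cuts}
From now until the end of the proof of Theorem \ref{thm:lower}, let $c:=2\kappa(\HH)$. A piece $Y$ \emph{passes the test $(k,s)$} for a system $f$ if
\begin{align*}
\lambda(Y)=s,\qquad f_k[Y]\geq0,\qquad f_u[Y]=0\quad\text{for all }u\in D_k.
\end{align*}
In an $f$-tight allocation, $X_{R_k}$ passes the test $(k,t_{R_k})$. Indeed, for $G_u\subseteq R_k$ the last condition is (T2), and for $G_u\subseteq L_k$ it follows from (T2) since $f_u[X_{R_k}]=f_u[X_{G_k}]-f_u[X_{L_k}]$.

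Let $Z\subseteq(0,1)$ be open. Call $f$ \emph{$(k,s,Z)$-hard} if every piece that passes the test $(k,s)$ and has at most $c$ boundary points has at least $2(|G_k|-1)$ boundary points in $Z$. Note that the piece may use its other boundary points freely outside $Z$.

Hardness is not destroyed by adding sufficiently rapid oscillations of bounded size. To state this, define the distance between two systems as
\begin{align*}
d(f,f'):=\max_u\max_{x\in C}\left|\int_0^x(f_u-f'_u)\,d\lambda\right|.
\end{align*}

\begin{lemma}
\label{lem:stable}
If $f$ is $(k,s,Z)$-hard, then so is every system sufficiently close to $f$.
\end{lemma}
\begin{proof}
Otherwise there are systems $f^\nu$ with $d(f^\nu,f)\to0$, and pieces $Y^\nu$ that pass the test for $f^\nu$ and have at most $c$ boundary points, fewer than $2(|G_k|-1)$ of them in $Z$. Along a subsequence, the number of boundary points is constant, these points converge, and $\lambda(Y^\nu\triangle Y)\to0$ for some piece $Y$. Every boundary point of $Y$ is one of the limit points, so there are at most $c$ of them.

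We have $|f_u^\nu[Y^\nu]-f_u[Y^\nu]|\leq2(c+1)\,d(f^\nu,f)\to0$ and $f_u[Y^\nu]\to f_u[Y]$. So $Y$ passes the test for $f$, and therefore has at least $2(|G_k|-1)$ boundary points in $Z$. Since $Z$ is open, the same holds for $Y^\nu$ when $\nu$ is large, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:construction}
There are a system $f$, pairwise-disjoint open sets $Z_1,\dots,Z_{n-1}$, and positive rationals $s_0=1,s_1,\dots,s_{n-1}$, such that for every $k\in\{1,\dots,n-1\}$ we have $s_k\leq s_{k-1}/2$ and $f$ is $(k,s_k,Z_k)$-hard.
\end{lemma}
\begin{proof}
Let $\ell_k:=(1000n^2c)^{n-k}$ for $k=1,\dots,n$. The system is built in $n-1$ stages. After stage $k$ there is a piece $W_k$ with rational endpoints, the \emph{used part} of the cake, such that:
\begin{itemize}
\item[(I1)] $\lambda(W_k)\leq1/(30\ell_{k+1})$, and every $f_j$ is constant on $C\setminus W_k$;
\item[(I2)] $-2\leq f_j\leq-1$ on $W_k$ for every $j>k$;
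\item[(I3)] $f$ is $(j,s_j,Z_j)$-hard for every $j\leq k$.
\end{itemize}
The used parts increase and $Z_k\subseteq W_k\setminus W_{k-1}$, so the sets $Z_k$ are disjoint. Initially $W_0=\emptyset$ and all functions are zero.

Consider stage $k$. Write $W:=W_{k-1}$, $\ell:=\ell_k$ and $w:=1/(30\ell)$, so that $\lambda(W)\leq w$. Using the functions as they are before this stage, define
\begin{align*}
M_j:=\max\{1,\ \sup|f_j|\}\quad\text{for }j<k,\qquad\qquad M_j:=1\quad\text{for }j>k.
\end{align*}

Partition $C\setminus W$ into $Q$ intervals of equal length, called \emph{cells}. Since the endpoints of $W$ are rational, $Q$ can be arbitrarily large. We leave the functions unchanged on $W$ and redefine them by the same pattern in every cell, keeping their integrals zero. The old functions are constant on $C\setminus W$, so the change in each function has integral zero on each cell. The values taken by the new functions will depend neither on $Q$ nor on the parameter $K$ introduced below. Hence the distance between the old and new systems tends to zero as $Q\to\infty$, uniformly in $K$. By Lemma \ref{lem:stable}, we may fix $Q$ so large that (I3) is preserved for all $j<k$.

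It remains to describe the pattern, and to verify (I1), (I2) and the case $j=k$ of (I3). In the pattern, intervals with the same name have the same length.

\medskip
\noindent\textbf{Case 1: $|G_k|=2$.}
Each cell consists of a \emph{margin}, a \emph{site}, another margin and a \emph{core}, in this order. The margins have total length $w$, and so do the sites. Let $W_k$ be the complement of the cores, and let $Z_k$ be the union of the open intervals margin--site--margin.

Let $f_k$ be $-1$ on margins and cores, and constant on sites. For $j\neq k$, let $f_j$ be $-M_j$ on margins and sites, and constant on cores. The constants are chosen to make the integrals zero. Then (I2) holds, and so does (I1), since $\lambda(W_k)\leq3w$.

Choose a positive rational $s_k\leq s_{k-1}/2$ smaller than the length of a margin. By (I2) for the previous stage, $f_k\leq-1$ everywhere outside the sites. So a piece that passes the test $(k,s_k)$ meets some site. It is too short to contain either adjacent margin, so it has two boundary points in $Z_k$.

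\medskip
\noindent\textbf{Case 2: $|G_k|\geq3$.}
Fix $h\in D_k$ with $h<k$, and let $z:=20nc/\ell$. Let $K$ be a large multiple of $Q$. Each cell begins with one triple
\begin{center}
margin,\quad $u$-site,\quad margin
\end{center}
for every $u\in D_k$. The rest of the cell is divided into $K/Q$ equal \emph{periods}, each of the form
\begin{center}
$B$-block,\quad $A$-block,\quad $B$-block,\quad core.
\end{center}
The margins have total length $w$. For each $u\in D_k$, the union $S_u$ of the $u$-sites has length $z$. Each of the $3K$ blocks has length $z/(3K)$. Let $W_k$ consist of $W$, the margins, the sites and the blocks. Then
\begin{align*}
\lambda(W_k)\leq2w+(|D_k|+1)z\leq nz=\frac1{50\ell_{k+1}}.
\end{align*}
So there is room for the cores, and the length bound in (I1) holds. Let $Z_k$ be the union of the open intervals margin--site--margin and $B$--$A$--$B$. Take $K$ so large that
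\begin{align*}
s_k=s:=\frac{\ell+1/3}{K}
\end{align*}
is at most $s_{k-1}/2$ and is smaller than the length of a margin.

We specify $f_k$ and $f_h$ through the functions
\begin{align*}
a:=1+f_k,\qquad\qquad b:=1+\frac{f_h}{2M_h}.
\end{align*}
The first column of the following table records bounds that already hold on $W$. The other columns define the new functions.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\small
\begin{tabular}{|c||c||c|c|c|c|c|}
\hline
 & $W$ & margin & $u$-site & $B$-block & $A$-block & core\\
\hline\hline
$a$ & $[-1,0]$ & $0$ & $0$ & $0$ & $*$ & $0$\\
\hline
$b$ & $[\frac12,\frac32]$ & $1$ & $0$ & $*$ & $0$ & $0$\\
\hline
$f_j/M_j$ \ ($j\neq h,k$) & $[-2,2]$ & $-1$ & $-2$ if $j=u$, else $-1$ & $-1$ & $-1$ & $*$\\
\hline
\end{tabular}
\end{center}
The three stars are the constants that make $a[C]=1$, $b[C]=1$ and $f_j[C]=0$, respectively. They depend only on total lengths and on the old functions, and not on $Q$ or $K$. Conditions (I1) and (I2) hold. Since $\lambda(W_k)\leq1/2$, the star in the last row lies in $[-2,2]$. Hence
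\begin{align}
\label{eq:bounded}
|f_j|\leq2M_j\quad\text{on all of }C,\text{ for every }j\neq h,k.
\end{align}

Let $P$ be the union of the periods, and let $W'$ be the union of $W$ and the margins. Then $C$ is partitioned into $W'$, $P$ and the sets $S_u$, and $\lambda(W')\leq2w$. By the table,
\begin{align*}
\alpha:=a[P]\in[1,1+w],\qquad\qquad\beta:=b[P]\in[1-3w,1].
\end{align*}
The integral of $a$ over an $A$-block is $\alpha/K$, and $a\leq0$ outside the $A$-blocks. The integral of $b$ over a $B$-block is $\beta/(2K)$, and $b\geq0$ everywhere.

Now let $Y$ be a piece with at most $c$ boundary points that passes the test $(k,s)$. Then $a[Y]\geq s$ and $b[Y]=s$. We show that these two conditions cost two boundary points among the blocks, and that they force $Y$ to contain about $\ell$ periods. The remaining conditions then force $Y$ to visit a site of every kind.

\smallskip
\emph{Step 1: two boundary points among the blocks.}
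As in the single-split examples of \citep{SW,GL}, we compare the blocks that $Y$ must meet with the blocks that it can afford to contain. Since $a[Y]\geq s$ and $\ell w<1/3$, the number of $A$-blocks that $Y$ meets is at least
\begin{align*}
\frac{sK}{\alpha}\geq\frac{\ell+1/3}{1+w}>\ell.
\end{align*}
Since $b[Y]=s$ and $3w(2\ell+1)\leq3/10<1/3$, the number of $B$-blocks that $Y$ contains is at most
\begin{align*}
\frac{2sK}{\beta}\leq\frac{2\ell+2/3}{1-3w}<2\ell+1.
\end{align*}
So $Y$ meets at least $\ell+1$ of the $A$-blocks and contains at most $2\ell$ of the $B$-blocks. Among the $B$-blocks adjacent to the $A$-blocks that $Y$ meets, at least two are therefore not contained in $Y$.

In each $A$-block that $Y$ meets, fix a point interior to both $Y$ and the block. For each of the two $B$-blocks just found, $Y$ has a boundary point strictly between the fixed point of the adjacent $A$-block and the far end of the $B$-block. These two boundary points are distinct, and they lie in $Z_k$.

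\smallskip
\emph{Step 2: outside the sites, $Y$ consists mostly of whole periods.}
Let $q$ be the number of periods contained in $Y$. A period that $Y$ meets but does not contain has a boundary point in its interior, so there are at most $c$ such periods. By the counts in Step 1, $\ell+1-c\leq q\leq\ell$. Hence
\begin{align*}
\frac qK=(1-\theta)s\qquad\text{for some }\theta\in[0,c/\ell].
\end{align*}
Let $E$ be the part of $Y$ that lies neither in the sites nor in these $q$ periods. Then $\lambda(E\cap P)\leq c/K\leq cs/\ell$. Since $b\geq1/2$ on $W'$ and $b\geq 0$ elsewhere,
\begin{align*}
\lambda(E\cap W')\leq2\left(b[Y]-\frac{q\beta}{K}\right)=2s\big(1-(1-\theta)\beta\big)\leq2s(\theta+3w)\leq\frac{3cs}{\ell}.
\end{align*}
Altogether, $\lambda(E)\leq4cs/\ell$.

\smallskip
\emph{Step 3: two boundary points for each $u\in D_k$.}
Define
\begin{align*}
g_u:=-1-\frac{f_u}{M_u}\quad\text{for }u\in D_k\setminus\{h\},\qquad\qquad g_h:=1-\sum_{u\in D_k\setminus\{h\}}g_u.
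\end{align*}
Fix $u\in D_k$. By the table, $g_u$ equals $1$ on $S_u$ and $0$ on all other sites of this stage. By \eqref{eq:bounded}, $|g_u|\leq3n$. The function $g_u$ is a linear combination of $1$ and the $f_j$ with $j\in D_k$, so the test gives $g_u[Y]=s\,g_u[C]$. All periods carry the same pattern, so the two sides of this equation are
\begin{align*}
g_u[Y]&=\lambda(Y\cap S_u)+(1-\theta)s\,g_u[P]+g_u[E],\\
s\,g_u[C]&=sz+s\,g_u[P]+s\,g_u[W'].
\end{align*}
Using $2w\leq c/\ell$, we get
\begin{align*}
\lambda(Y\cap S_u)&=sz+\theta s\,g_u[P]+s\,g_u[W']-g_u[E]\\
&\geq sz-3ns\left(\frac c\ell+2w+\frac{4c}\ell\right)
\ \geq\ s\,\frac{20nc-18nc}{\ell}\ >\ 0.
\end{align*}
So $Y$ meets some $u$-site. It is too short to contain either adjacent margin, so it has two boundary points inside that triple.

\smallskip
Steps 1 and 3 give $2+2|D_k|=2(|G_k|-1)$ distinct boundary points in $Z_k$. This proves (I3) for $j=k$ and completes the stage.
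\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $f$, $Z_k$ and $s_k$ from Lemma \ref{lem:construction}. Define the entitlements from the root down, by
\begin{align*}
t_N:=1,\qquad t_{R_k}:=s_k,\qquad t_{L_k}:=t_{G_k}-s_k.
\end{align*}
Every group is reached by zero or more left steps from some $R_j$, or from $N$, in which case put $j:=0$. By the numbering of the groups, its entitlement is $s_j$ minus a sum of distinct numbers $s_u$ with $u>j$. This is positive, since $s_u\leq s_{u-1}/2$ for all $u$.

Suppose that an $f$-tight allocation has fewer than $c$ cuts. For every $k$, the piece $X_{R_k}$ passes the test $(k,s_k)$ and has fewer than $c$ boundary points. So at least $2(|G_k|-1)$ cuts lie in $Z_k$. The sets $Z_k$ are disjoint, so the number of cuts is at least $\sum_k2(|G_k|-1)=c$, a contradiction. The theorem now follows from Lemma \ref{lem:reduction}.
\end{proof}

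The valuations in this example are nearly uniform, so it is essential that the entitlements be met exactly and not approximately. The entitlements are also very unequal. The next theorem shows that this accounts for at most a factor of two.

\begin{theorem}
\label{thm:every}
For every binary hierarchy $\HH$ and every vector $t$ of positive entitlements, there are value measures such that every $(\HH,t)$-proportional allocation has at least $\kappa(\HH)$ cuts.
\end{theorem}
\begin{proof}
Choose $\gamma>0$ with $(n-1)\gamma<\min_it_i$. Partition $C$ into intervals $I_1,\dots,I_{n-1}$ of length $\gamma$ and one more interval $I_0$. Let $f_u:=\gamma^{-1}\mathbf 1_{I_u}-1$, and consider an $f$-tight allocation.

By (T1), the piece of every agent meets $I_0$. So at least $n-1$ cuts lie inside $I_0$.

Let $G_u=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_{d_u}=N$ be the groups that contain $G_u$. By (T1) and (T2), $\lambda(X_{F_j}\cap I_u)=\gamma\,t_{F_j}$. These numbers are positive and strictly increasing in $j$. So the pieces of at least $d_u+1$ agents meet $I_u$, and at least $d_u$ cuts lie inside $I_u$.

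Counting the pairs $G_u\subsetneq G_k$ in two ways gives $\sum_ud_u=\sum_k|D_k|=\kappa(\HH)-(n-1)$. So there are at least $\kappa(\HH)$ cuts, and Lemma \ref{lem:reduction} applies.
\end{proof}

\section{Upper Bound}
\label{sec:upper}
Both lower bounds are attained by known procedures, which rest on the following two results.
\begin{theorem*}[\citet{SW}]
Given $m\geq2$ nonatomic probability measures on a circle and a number $r\in[0,1]$, some union of at most $m-1$ arcs has measure $r$ in each of them.
\end{theorem*}
\begin{theorem*}[\citet{HR}]
Given $m$ nonatomic probability measures on an interval, at most $m$ cuts suffice to split it into two pieces that have measure $1/2$ in each of them.
\end{theorem*}

Part (a) below is the argument of \citep{SegalHalevi}. Part (b) iterates the two-family procedure of \citep{families}.

\begin{theorem}
\label{thm:upper}
For every binary hierarchy $\HH$ and all value measures, an $(\HH,t)$-proportional allocation exists:

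(a) with at most $2\kappa(\HH)$ cuts, for every $t$;

(b) with at most $\kappa(\HH)$ cuts, if every two sibling groups have equal entitlements.
\end{theorem}
\begin{proof}
In both parts, start with $X_N=C$ and go down the hierarchy.

(a) Suppose that all members of $G_k$ value $X_{G_k}$ at exactly $t_{G_k}$. Glue the intervals of $X_{G_k}$ into a circle, and apply the Stromquist--Woodall theorem to the members' normalized measures with $r=t_{R_k}/t_{G_k}$. Give the resulting set to $R_k$ and the rest to $L_k$. All members of $G_k$ value these two pieces at exactly $t_{R_k}$ and $t_{L_k}$, and at most $2(|G_k|-1)$ cuts are added.

(b) Suppose that all members of $G_k$ value $X_{G_k}$ at no less than $t_{G_k}$. Glue $X_{G_k}$ into an interval, and use the Hobby--Rice theorem to halve it for all members but one. The remaining member takes the half she prefers for the child group she belongs to, and the other child gets the other half. Every member values the piece of her child group at no less than $t_{G_k}/2$, and at most $|G_k|-1$ cuts are added.
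\end{proof}

\begin{corollary*}
For every binary hierarchy $\HH$, the number of cuts needed for $(\HH,t)$-proportionality, in the worst case over valuations and entitlements, is exactly $2\kappa(\HH)$. This number is at least $2n\log_2\widehat n-2\widehat n+2$, with equality when $\HH$ is balanced. If sibling groups always have equal entitlements, the worst case over valuations is exactly $\kappa(\HH)$.
\end{corollary*}
\begin{proof}
The first and last statements combine Theorems \ref{thm:lower}--\ref{thm:upper}. For the second, note that $\kappa(\HH)+n-1$ is the sum of the depths of the leaves. Among binary trees with $n$ leaves, the minimum of this sum is $n(\log_2\widehat n+1)-\widehat n$, attained when the depths of the leaves differ by at most one \citep[Section 5.3.1]{Knuth}. A balanced hierarchy has this property.
\end{proof}

For example, when $n$ is a power of two and all entitlements are equal, respecting a balanced hierarchy raises the worst-case number of cuts from $n-1$ to exactly $n\log_2n-n+1$. Allowing different entitlements doubles it. At the other extreme, a hierarchy that splits off one agent at a time needs $n(n-1)$ cuts in the worst case.

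The definitions of $(\HH,t)$-proportionality and of $\kappa(\HH)$ also make sense when a group may have more than two children, but the proofs above do not cover this case. With no intermediate groups at all, $2\kappa(\HH)=2n-2$, which is the lower bound of \citep{SegalHalevi}. Thus the two bounds of that paper are values of one formula, at the flat hierarchy and at the balanced one.
\begin{question*}
Can $2\kappa(\HH)$ cuts be necessary in every hierarchy, binary or not?
\end{question*}
A small test case is an estate shared by three couples, for which the formula gives $16$ cuts.

\end{document}
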